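# Calibration of classification with ambiguous training data in linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators often mark difficult samples as *ambiguous* (A) instead of calling them positive (P) or negative (N). Otani et al. (2020) used such samples to train a classifier and a rejector, and proved that the pointwise minimizers of their convex surrogate are optimal for the 0-1-$c$-$d$ loss. That theorem does not control the P/N test error, and it does not cover a model that contains only the optimal decision boundaries. We address both points. For unrestricted models, we give a convex upper bound with linear excess risk bounds for both the 0-1-$c$-$d$ loss and the test error. For linear-in-parameter models, we determine exactly which compact, tie-free families of class posteriors admit a calibrated surrogate with convex risk. When our condition holds, an explicit loss gives a linear bound with no approximation term. When it fails, every such surrogate has an excess risk bounded away from zero on some problem with at most eleven points. The condition never holds without A labels, and it holds for the toy problem of Otani et al.

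## 1 Introduction

Training data often contain samples that even experts cannot label with confidence. Otani et al. (2020) formulated *classification with ambiguous data* (CAD) to make use of them. Extending classification with reject option (Cortes et al., 2016), they train a classifier $h$ and a rejector $r$ with the convex max-hinge-ambiguous (MHA) loss, and predict with $h$ alone. Their main theorem states that the pointwise minimizers of this loss make the optimal decisions for the 0-1-$c$-$d$ loss.

Two questions remain. First, the pointwise minimizer has $h=0$ throughout the rejected region, although test samples there must still be classified. Second, this minimizer is a step function. A linear-in-parameter model may represent the optimal boundaries exactly without approximating that function. The main goal of this paper is to determine when calibration survives in such a model.

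Several lines of work are related. Every consistent polyhedral surrogate has a linear excess risk bound (Frongillo and Waggoner, 2021), but the comparison is with all measurable functions. Mao et al. (2024) proved bounds for restricted classifier–rejector models. These contain a *minimizability gap*, which need not vanish even if the model contains an optimal pair. They also proved realizable consistency in the sense of Long and Servedio (2013), which assumes zero optimal risk and thus excludes mixed regions.

In ordinary binary classification, convex margin losses can fail for linear models under label noise (Long and Servedio, 2010). Cheng and Duchi (2025) showed that aggregating a growing number of labels per sample can restore consistency. These works do not treat a jointly trained rejector. To our knowledge, no necessary and sufficient condition was known for that case. Table 1 compares the guarantees.

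**Table 1** Guarantees for classifier–rejector pairs.

| Result | Model | Posteriors | Guarantee |
|---|---|---|---|
| Otani et al. (2020) | All functions | Any | Signs of minimizers |
| Mao et al. (2024) | Restricted | Any | Bound with a minimizability gap |
| Mao et al. (2024) | Closed under scaling | Zero optimal risk | Consistency |
| Theorem 1 | All functions | Any | Linear bounds, including test error |
| Theorem 2 | Any well-specified linear spaces | Characterized exactly | Linear bound with no gap |

Section 2 reviews the CAD, and Section 3 presents our results. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Classification with ambiguous data

In this section, we fix notation and recall the theorem that we strengthen.

### 2.1 Formulation

Let $y\in\mathcal Y=\{1,0,-1\}$, where $0$ is the A label, and let $\pi(x)=(\pi_+,\pi_0,\pi_-)$ be the posterior at $x$. We write $(u)_+=\max(u,0)$ and set $\operatorname{sign}(0)=-1$. A pair of scores makes the decision
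$$
D(h,r)=\begin{cases}\operatorname{sign}(h)&\text{if } r>0,\\ 0\ \text{(reject)}&\text{if } r\le0.\end{cases}
$$
For $0<c<1/2$ and $d>0$, the 0-1-$c$-$d$ loss and the test loss are
$$
L_{\rm 01cd}=y^2\left(1_{D=-y}+c1_{D=0}\right)+d(1-y^2)1_{D\ne0},\qquad
L_{01}=y^2\,1_{\operatorname{sign}(h)\ne y}.
$$
The risk of $L_{01}$ is the P/N test error multiplied by $\Pr(y\neq0)$.

For a loss $L(h,r,y)$ and a vector $p\in\mathbb R^{\mathcal Y}$, let
$$
C_p(h,r)=\sum_y p_yL(h,r,y),\qquad R_L(h,r)=\mathbb E\,C_{\pi(x)}(h(x),r(x)).
$$
The excess risk $\mathcal E_L$ is $R_L$ minus its infimum over all measurable pairs.

### 2.2 The MHA loss

The surrogate of Otani et al. is
$$
L_{\rm MHA}=y^2\max\left\{1+\tfrac\alpha2(r-yh),\ \eta c(1-\beta r),\ 0\right\}+(1-y^2)\,\eta d\,(1+\beta r)_+ .
$$
Their Theorem 1 shows that its pointwise minimizers make optimal decisions when $\alpha=2(1-2c)$, $\beta=1+2c$, and $\eta=2/(1+2c)$.

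By their Appendix B, $(h,r)=(0,-1/(1+2c))$ is a minimizer whenever rejection is optimal. At such a point with $\pi_+>\pi_-$, we have $\mathcal E_{\rm MHA}=0$ but $\mathcal E_{01}=\pi_+-\pi_->0$. Thus the MHA loss is not calibrated for the test error.

## 3 Calibration beyond pointwise minimizers

In this section, we first treat unrestricted models and then turn to our main result.

### 3.1 Unrestricted models

We let the rejector change the margin required of $h$, but never let that margin fall below one. The *variable-margin (VM) loss* is
$$
L_{\rm VM}=y^2\left\{\bigl(1+(1+r)_+-yh\bigr)_++2c(1-r)_+\right\}+2d(1-y^2)(1+r)_+ .
$$
Adding hinge terms in this way follows Cortes et al. (2016). The floor on the margin is what protects the test error.

**Theorem 1.** *The VM loss is a convex upper bound of both $2L_{\rm 01cd}$ and $L_{01}$. For every distribution and every measurable pair $(h,r)$,*
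$$
\mathcal E_{\rm 01cd}\le\tfrac12\mathcal E_{\rm VM},\qquad \mathcal E_{01}\le\mathcal E_{\rm VM}.
$$
*Neither constant can be reduced.*

The proof is given in Appendix A.

### 3.2 Formulation for restricted models

From now on, $\mathcal Y$ may be any finite set, and the target may be any table of costs for the three decisions. This includes the 0-1-$c$-$d$ loss and also allows several grades of ambiguity. We denote the target excess risk by $\mathcal E$.

Let $\Pi$ be a compact set of posteriors, each having a unique optimal decision. This decision splits $\Pi$ into compact sets $\Pi_+,\Pi_0,\Pi_-$, which we assume to be nonempty. Let $V_+,V_0,V_-\subseteq\mathbb R^{\mathcal Y}$ be their linear spans. Let $\Delta>0$ and $\bar\Delta$ be the smallest and largest conditional excess risks of a wrong decision on $\Pi$.

A *$\Pi$-distribution* satisfies $\pi(x)\in\Pi$ for all $x$. Its input distribution is arbitrary, and $D^*(x)$ denotes its optimal decision.

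A *model* is a product $\mathcal H\times\mathcal R$ of linear spaces of bounded measurable functions. It is *well specified* if it contains a pair with $h^*\ne0$, $r^*\ne0$, and $D(h^*,r^*)=D^*$ almost surely. Only the signs of this pair are constrained.

A continuous loss is *$\Pi$-convex* if $C_\pi$ is convex for every $\pi\in\Pi$. Every convex loss has this property. A loss is *model-calibrated* if, for every $\Pi$-distribution and every well-specified model,
$$
R_L(h_n,r_n)\to\inf_{\mathcal H\times\mathcal R}R_L\quad\Longrightarrow\quad\mathcal E(h_n,r_n)\to0
$$
for all sequences $(h_n,r_n)$ in the model.

### 3.3 Proposed losses and main theorem

For a function $\lambda:\mathcal Y\to\mathbb R$, write $\lambda(p)=\sum_yp_y\lambda(y)$. For $P,Q\subseteq\mathbb R^{\mathcal Y}$, write $P\triangleright Q$ if some $\lambda$ is positive on $P$ and zero on $Q$. For finite sets this is a linear feasibility problem. Throughout, $\sigma$ ranges over both signs. We consider two conditions.

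**(R) Rejector first:**
$$
(\Pi_+\cup\Pi_-)\triangleright\Pi_0,\qquad \Pi_0\triangleright(\Pi_+\cup\Pi_-),\qquad \Pi_\sigma\triangleright\Pi_{-\sigma}.
$$

**(C) Classifier first:**
$$
\Pi_\sigma\triangleright(\Pi_{-\sigma}\cup\Pi_0),\qquad \Pi_0\triangleright\bigl((V_0\cap V_+)\cup(V_0\cap V_-)\bigr).
$$

Each condition yields a loss. Both losses use signed label weights that cancel in expectation, an idea familiar from learning with noisy labels (Natarajan et al., 2013) and positive-unlabeled learning (du Plessis et al., 2015). Put
$$
U_\sigma=\max\{1-\sigma h,\ 1-r,\ 0\}.
$$

Under (R), let $\mu,\kappa,\lambda_\sigma$ witness the three relations, in that order. By compactness, we can scale them so that $\mu\ge\lambda_\sigma\ge1$ on $\Pi_\sigma$ and $\kappa\ge\max\{1,|\lambda_+|,|\lambda_-|\}$ on $\Pi_0$. With all weights evaluated at $y$, define
$$
L_{\rm R}=\sum_\sigma(\lambda_\sigma+\kappa)U_\sigma+(\mu+2\kappa-\lambda_+-\lambda_-)(1-r)_++\kappa\left\{(1+r)_++4(r-1)\right\}.
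$$

Under (C), let $\lambda_\sigma,\kappa$ witness the two relations, with $\kappa\ge1$ on $\Pi_0$. Since $\kappa$ vanishes on $V_0\cap V_\sigma$, there is a linear functional $\kappa_\sigma$ that equals $\kappa$ on $V_0$ and vanishes on $V_\sigma$. Scale $\lambda_\sigma$ so that $\lambda_\sigma\ge\max\{1,|\kappa_{-\sigma}|\}$ on $\Pi_\sigma$. Using the nonnegative convex functions
$$
t=(1+r)_+,\qquad X_\sigma=(t-\sigma h)_++(-1-r)_+,\qquad Y_\sigma=\max\{-\sigma h,t\}-1-r,
$$
define
$$
L_{\rm C}=\sum_\sigma\left\{\kappa_{-\sigma}(X_\sigma-Y_\sigma)+\lambda_\sigma(X_\sigma+Y_\sigma+U_\sigma)\right\}.
$$

The next lemma is proved in Appendix B.

**Lemma 1.** *Let $L=L_{\rm R}$ under (R), or $L=L_{\rm C}$ under (C). For $k\in\{+,0,-\}$ and $\pi\in\Pi_k$, the function $C_\pi$ is convex and $C_\pi(h,r)\ge1_{D(h,r)\ne k}$. For every $\Pi$-distribution and every well-specified model, $\inf_{\mathcal H\times\mathcal R}R_L=0$.*

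Our main theorem shows that these two constructions cover every family for which calibration is possible.

**Theorem 2.** *A $\Pi$-convex model-calibrated loss exists if and only if (R) or (C) holds. More precisely:*

*(a) If (R) or (C) holds, the corresponding loss $L$ satisfies*
$$
\mathcal E(h,r)\le\bar\Delta\,\Pr\left[D(h,r)\ne D^*\right]\le\bar\Delta\left(R_L(h,r)-\inf_{\mathcal H\times\mathcal R}R_L\right)
$$
*for every $\Pi$-distribution, every well-specified model, and every pair in it.*

*(b) If both fail, then for every $\Pi$-convex loss there is a $\Pi$-distribution, uniform on at most eleven points of $\mathbb R^3$, with the following property. The model in which $h$ and $r$ are linear functions of $x$ is well specified, but $\mathcal E\ge\Delta/11$ along a sequence that minimizes the surrogate risk in this model.*

Part (a) is immediate from Lemma 1. Part (b) is proved in Appendix C, and its constant does not depend on the loss. The key step shows that a calibrated loss must allow one of the two scores to be scaled up freely, and that this must be the same score for every posterior.

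The losses can also be minimized efficiently, and the posteriors need only be close to $\Pi$.

**Theorem 3.** *Let $L$ be as in Lemma 1, with Lipschitz constant $\Lambda$ in $(h,r)$. Consider $h=\langle w,\phi(x)\rangle$ and $r=\langle u,\phi(x)\rangle$ with $\|\phi(x)\|\le1$, under an arbitrary distribution. Suppose that a pair $(h^*,r^*)$ with unit coefficient vectors satisfies $|h^*|,|r^*|\ge\gamma>0$ almost surely. Let $\tilde\pi(x)\in\Pi_{D(h^*(x),r^*(x))}$ be measurable, and put $\zeta=\mathbb E\|\pi(x)-\tilde\pi(x)\|_1$. Then one pass of projected stochastic gradient descent over $n$ samples returns $(\hat h,\hat r)$ with*
$$
\mathbb E\,\Pr\left[D(\hat h,\hat r)\ne D(h^*,r^*)\right]\le\frac{3\Lambda}{\gamma^2}\left(\frac1{\sqrt n}+2\zeta\right).
$$

The algorithm and the proof are given in Appendix D.

## 4 Examples

In this section, we apply Theorem 2 to the 0-1-$c$-$d$ loss. We write $\delta_y$ for the point mass at label $y$.

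### 4.1 Three labels

For P, A, and N labels, the condition is geometric (see Appendix E for the proof).

**Corollary 1.** *Let $\mathcal Y=\{1,0,-1\}$. A $\Pi$-convex model-calibrated loss exists if and only if all of the following hold:*

1. *$\Pi_+$ and $\Pi_-$ are single points $a_+$ and $a_-$.*
2. *$\Pi_0$ lies strictly on one side of the line through $a_+$ and $a_-$.*
3. *$\Pi_0$ is contained in a line that misses the segment $[a_+,a_-]$.*

*Such a loss can be bounded below if and only if $\Pi=\{\delta_1,\delta_0,\delta_{-1}\}$.*

In particular, unless the labels are deterministic, no convex upper bound of the 0-1-$c$-$d$ loss is model-calibrated. This includes the MHA loss with any hyperparameters. It also explains why Theorems 1 and 2 need different losses.

### 4.2 Separable and mixed regions

Suppose that $\Pi_\pm=\{\delta_{\pm1}\}$ and that $\pi_0=q>0$ on $\Pi_0$. The P/N ratio may vary over the mixed region. Corollary 1 applies, and here a simpler loss is available:
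$$
L_q=y^2\max\{1-yh,\,1-r,\,0\}+\frac{1-y^2}{q}\left\{(1+r)_++(1-q)(r-1)\right\}.
$$
It is convex for every label, so training with L2 regularization is a quadratic program. Its conditional risk is $U_\sigma$ on $\Pi_\sigma$ and
$$
\sum_\sigma\pi_\sigma(U_\sigma+r-1)+(1+r)_+
$$
on $\Pi_0$. The proofs for $L_{\rm R}$ therefore give Lemma 1, Theorem 2(a), and Theorem 3 for $L_q$ as well.

The toy problem of Otani et al. has this form, with $\pi_+=\pi_-$ in the mixed region. That region contributes no excess test risk, so
$$
\mathcal E_{01}(h)\le R_{L_q}(h,r)-\inf_{\mathcal H\times\mathcal R}R_{L_q}
$$
in every well-specified model.

### 4.3 Graded ambiguity

With three labels, (C) implies (R), as Appendix E shows. With four labels it does not. Let $0_+$ and $0_-$ be A labels that lean toward P and N, both with penalty $d$. For small $\xi>0$, take
$$
\Pi_\sigma=\{(1-u)\delta_\sigma+u\delta_{0_\sigma}:0\le u\le\xi\},\qquad
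\Pi_0=\left\{(\tfrac12-\xi)(\delta_1+\delta_{-1})+\xi(\delta_{0_+}+\delta_{0_-})\right\}.
$$
Condition (R) fails because $\Pi_0\subset V_++V_-$. Condition (C) holds: we have $V_0\cap V_\sigma=\{0\}$, and we may take $\lambda_\sigma(\sigma)=2\xi$, $\lambda_\sigma(0_\sigma)=2\xi-1$, and $\lambda_\sigma=0$ on the other labels.

### 4.4 Discussions

Without A labels, all posteriors lie on one line, so the second condition of Corollary 1 fails. Binary classification with reject option thus has no convex model-calibrated surrogate once all three decisions occur.

Otani et al. showed that randomly relabeling A samples as P or N preserves the 0-1-$c$-$d$ risk up to a constant when $d=1/2-c$. Our results show a limit of this equivalence. For the posteriors of their toy problem, $L_q$ is model-calibrated. After the A samples are relabeled or discarded, no convex loss is.

## 5 Conclusion

We strengthened the calibration theorem for the CAD to linear excess risk bounds that also cover the test error. We then characterized when a surrogate with convex risk remains calibrated in all well-specified linear-in-parameter models.

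The characterization excludes ties, and the losses of Section 3.3 require approximate knowledge of $\Pi$. They can also take negative values, which is known to encourage overfitting in flexible models (Kiryo et al., 2017). We have not evaluated them experimentally. Such an evaluation, and estimating $\Pi$ from data, are left for future work.

## A Proof of Theorem 1

Put $T=1+(1+r)_+$. This function is convex, is at least $1$, and exceeds $2$ when $r>0$. Convexity of the loss and both upper bounds follow.

Fix $\pi$, and let $m=|\pi_+-\pi_-|$, $\sigma=\operatorname{sign}(\pi_+-\pi_-)$, and $b=\min(\pi_+,\pi_-)$. The best conditional risk with acceptance is $A=b+d\pi_0$, and the risk of rejection is $B=c(1-\pi_0)$. Let $\tau=\operatorname{sign}(B-A)$. Then
$$
\pi_+(T-h)_++\pi_-(T+h)_+\ge m(T-\sigma h)_++2bT,
$$
$$
A(1+r)_++B(1-r)_+\ge2\min(A,B)+|A-B|(1-\tau r)_+,
$$
with equality when $|h|\le T$ and $|r|\le1$. Hence
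$$
C_\pi(h,r)\ge2b+4\min(A,B)+m(T-\sigma h)_++2|A-B|(1-\tau r)_+. \tag{1}
$$
At $r=\tau$ and $h=\sigma T$, equality holds and the last two terms vanish. Thus $\min C_\pi=2b+4\min(A,B)$.

The conditional excess test risk is $m1_{\operatorname{sign}(h)\ne\sigma}$, which is at most $m(T-\sigma h)_+$. The conditional excess 0-1-$c$-$d$ risk is
$$
m1_{\operatorname{sign}(h)\ne\sigma}1_{r>0}+|A-B|1_{\operatorname{sign}(r)\ne\tau},
$$
which is at most half the sum of the last two terms in (1). Taking expectations proves both bounds.

The first bound is attained at $\pi=\delta_1$ and $(h,r)=(2,0)$. The second is attained at $(0,-1)$ when $A>B$ and $\pi_+>\pi_-$. ∎

## B Proof of Lemma 1

Below, all weights are evaluated at $\pi$. They are bounded on $\Pi$.

**The loss $L_{\rm R}$.** On $\Pi_\sigma$,
$$
C_\pi=\lambda_\sigma U_\sigma+(\mu-\lambda_\sigma)(1-r)_+ .
$$
On $\Pi_0$, the coefficients of $U_+$, $U_-$, and $(1-r)_+$ sum to $4\kappa$. Distributing the term $4\kappa(r-1)$ among them gives
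$$
C_\pi=\sum_\sigma(\lambda_\sigma+\kappa)\max\{r-\sigma h,0,r-1\}+(2\kappa-\lambda_+-\lambda_-)(r-1)_++\kappa(1+r)_+ .
$$
Both expressions are nonnegative combinations of nonnegative convex functions. A wrong decision gives $U_\sigma\ge1$ in the first case and $(1+r)_+\ge1$ in the second, so $C_\pi\ge1$. Moreover,
$$
C_\pi=0\quad\text{if}\quad
\begin{cases}\pi\in\Pi_\sigma\text{ and }\min(\sigma h,r)\ge1,\text{ or}\\ \pi\in\Pi_0\text{ and }r\le-\max(1,|h|).\end{cases}\tag{2}
$$

Consider $(jh^*,lr^*)$ with $j>0$ fixed and $l\to\infty$. The conditional risk is bounded uniformly in $x$ and $l$. It tends to zero on $\Pi_0$ and to $\lambda_\sigma(1-j|h^*|)_+$ on $\Pi_\sigma$. Dominated convergence, first in $l$ and then in $j$, shows that the infimum of the risk is zero.

**The loss $L_{\rm C}$.** Since $t=1+r+(-1-r)_+$,
$$
X_\sigma-Y_\sigma=(t-\sigma h)_+-(-t-\sigma h)_+=t-\sigma\max\{-t,\min(h,t)\}.
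$$
Thus $C_\pi=2\kappa(1+r)_+$ on $\Pi_0$. On $\Pi_\sigma$, we have $\kappa_\sigma=\lambda_{-\sigma}=0$, so
$$
C_\pi=(\lambda_\sigma+\kappa_{-\sigma})X_\sigma+(\lambda_\sigma-\kappa_{-\sigma})Y_\sigma+\lambda_\sigma U_\sigma .
$$
Convexity and the lower bound follow as before. Moreover,
$$
C_\pi=0\quad\text{if}\quad
\begin{cases}\pi\in\Pi_\sigma,\ r\ge1,\text{ and }\sigma h\ge1+r,\text{ or}\\ \pi\in\Pi_0\text{ and }r\le-1.\end{cases}\tag{3}
$$

At $(jh^*,lr^*)$, now fix $l>0$ and let $j\to\infty$. The conditional risk is bounded uniformly in $x$ and $j$, and its limit is at most a constant times $(1-l|r^*|)_+$. Dominated convergence, first in $j$ and then in $l$, completes the proof. ∎

## C Proof of Theorem 2(b)

Let $L$ be $\Pi$-convex, and suppose that no distribution as in (b) exists. One wrong decision costs at least $\Delta/11$, so passing to subsequences gives the following property.

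> (∗) For every uniform $\Pi$-distribution on at most eleven points of $\mathbb R^3$ for which the linear model is well specified, every minimizing sequence eventually makes the optimal decision at every point.

We derive (R) or (C) from (∗). Testing a convex loss on a small linear configuration goes back to Long and Servedio (2010).

**Step 1: growth in the wrong directions.** Each $C_p$ with $p\in\Pi$ is bounded below. Otherwise, take two linearly independent inputs with posterior $p$. We can drive the risk to $-\infty$ at one of them while keeping a wrong decision at the other, contrary to (∗). Define
$$
\tilde C_p=C_p-\inf C_p,\qquad F_p(h)=\inf_r\tilde C_p(h,r),\qquad G_p(r)=\inf_h\tilde C_p(h,r).
$$
These functions are finite and convex, hence continuous, and they have infimum zero.

By (∗) for a single input, $\tilde C_p$ is bounded away from zero on the set of wrong decisions. A convex function on $\mathbb R$ that is bounded away from its infimum on a half-line tends to infinity along that half-line. Therefore, as $u\to\infty$,
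$$
F_p(-\sigma u)\to\infty,\quad G_p(-u)\to\infty\quad(p\in\Pi_\sigma),\qquad\quad G_p(u)\to\infty\quad(p\in\Pi_0).\tag{4}
$$

Fix $a_\pm\in\Pi_\pm$. Since $F_{a_+}(0)$ and $G_{a_+}(0)$ are positive, there is $\rho\in(0,1]$ such that
$$
F_{a_+}(u)>\rho\quad\text{and}\quad G_{a_+}(u)>\rho\qquad\text{for }|u|<\rho.\tag{5}
$$
Put $M=1+8\max_\sigma\tilde C_{a_\sigma}(0,0)$.

**Step 2: the configuration.** Choose a sign $\sigma$, a posterior $p\in\Pi_\sigma\cup\Pi_0$, and any $p'\in\Pi$. Set $\tau=-1$ if $p'\in\Pi_0$, and $\tau=1$ otherwise. Let $K\ge2$ be an integer.

Assign the posteriors $p,p',a_+$ to the standard basis vectors $x_1,x_2,x_3$. A linear pair is described by $z=(h_i,r_i)_{i=1}^3$, where $h_i=h(x_i)$ and $r_i=r(x_i)$. Consider the inequalities
$$
\sigma h_1\ge K\max(|h_2|,|h_3|),\qquad \tau r_2\ge K\max(|r_1|,|r_3|).\tag{6}
$$
Choose $(h^*,r^*)$ with nonzero coordinates that makes the optimal decisions at $x_1,x_2,x_3$ and satisfies (6) strictly. After a small perturbation, neither function vanishes on any of the eight vectors
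$$
x_1\pm Kx_2,\qquad x_1\pm Kx_3,\qquad x_2\pm Kx_1,\qquad x_2\pm Kx_3 .
$$
Let $\varepsilon>0$. For each such vector $v$, add the input $x=\varepsilon\operatorname{sign}(r^*(v))\,v$ with posterior $a_{\operatorname{sign}(h^*(x))}$. The linear model is well specified on these eleven points.

If $(h,r)$ makes optimal decisions at the added points, then $h(v)h^*(v)\ge0$ and $r(v)r^*(v)\ge0$ for all eight vectors. This implies (6). Hence, by (∗), every minimizing sequence eventually satisfies (6).

**Step 3: large scores at bounded cost.** Up to an additive constant, eleven times the risk equals $B(z)+S(\varepsilon z)$. Here $B$ is the sum of $\tilde C$ over the three basis vectors, and $S(\varepsilon z)$ is the sum over the added points. Both $B$ and $S$ are continuous, nonnegative, and independent of $\varepsilon$. Also, $\inf B=0$ and $S(0)\le M-1$.

Fix $z^0$ with $B(z^0)\le\rho/4$. Choose $\varepsilon$ so small that $|S(\varepsilon z)-S(0)|\le\rho/4$ for $z=z^0$ and whenever $\|z\|_\infty\le K\rho$. By Step 2, some $z$ satisfying (6) is within $\rho/4$ of the infimum. For this $z$,
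$$
B(z)+S(\varepsilon z)\le S(0)+3\rho/4 .
$$
In particular, $B(z)\le M$. If $\|z\|_\infty<K\rho$, then $B(z)\le\rho$, whereas (6) gives $|h_3|,|r_3|<\rho$. This contradicts (5). Using (6) once more, we obtain
$$
B(z)\le M,\qquad\max(|h_1|,|r_2|)=\|z\|_\infty\ge K\rho.\tag{7}
$$

**Step 4: one score can be scaled freely.** Call a direction $e$ *free* for a convex function $f$ if $f(z+ue)\le f(z)$ for all $z$ and all $u\ge0$. We use a standard fact about finite convex functions. If $f(z_K)\le M$, $\|z_K\|\to\infty$, and $z_K/\|z_K\|\to e$, then $e$ is free. To see this, apply convexity to $(1-\theta_K)z+\theta_Kz_K$ with $\theta_K=u/\|z_K\|$ and pass to the limit.

If $|h_1|\ge|r_2|$ in (7), then $\sigma h_1\ge K\max(\rho,|r_1|)$. Otherwise, $\tau r_2\ge K\max(\rho,|h_2|)$. One of these occurs for infinitely many $K$. So either $(\sigma,0)$ is free for $C_p$, or $(0,\tau)$ is free for $C_{p'}$.

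The choices of $(p,\sigma)$ and $p'$ were independent. If the first alternative fails for one $(p,\sigma)$, then the second holds for every $p'$. Thus at least one of the following is true.

- **Case I.** For both signs $\sigma$, the direction $(\sigma,0)$ is free for all posteriors in $\Pi_\sigma\cup\Pi_0$.
- **Case II.** The direction $(0,1)$ is free for all posteriors in $\Pi_+\cup\Pi_-$, and $(0,-1)$ is free for all posteriors in $\Pi_0$.

**Step 5: the other score.** In Case I, at every point of the configuration,
$$
\tilde C_{\pi(x)}(jh^*(x),r(x))\downarrow G_{\pi(x)}(r(x))\qquad(j\to\infty).
$$
Minimizing the total over linear $h$ therefore gives $\sum_xG_{\pi(x)}(r(x))$. By Step 2, this sum has a minimizing sequence that satisfies the second inequality in (6).

Repeat Step 3 with $G$ in place of $\tilde C$ and $z=(r_1,r_2,r_3)$. For every $K$, we obtain $r_2$ with $G_{p'}(r_2)\le M$ and $\tau r_2\ge K\rho$. By the fact in Step 4, $G_{p'}$ is nonincreasing for every $p'\in\Pi_+\cup\Pi_-$.

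Take a finite subset of $\Pi_\sigma$ that spans $V_\sigma$. For each $u\ge0$, choose $h_\sigma(u)$ so far in direction $\sigma$ that $\tilde C_p(h_\sigma(u),u)\le G_p(0)+1$ for all $p$ in this subset. By linearity of $C_p$ in $p$,
$$
C_p(h_\sigma(u),u)\text{ is bounded in }u\ge0\quad\text{for every }p\in V_\sigma.\tag{8}
$$

In Case II, exchange the roles of the scores. Sending $r=jr^*$ to infinity leaves $\sum_xF_{\pi(x)}(h(x))$. Step 3, with the first inequality in (6), shows that $F_p(\sigma u)$ is nonincreasing in $u$ for $p\in\Pi_\sigma$. Choosing $r_\sigma(u)$ large enough, we obtain
$$
C_p(\sigma u,r_\sigma(u))\text{ is bounded in }u\ge0\quad\text{for every }p\in V_\sigma.\tag{9}
$$

**Step 6: separation.** Let $P$ be compact. Suppose that, along some path, $C_p\to\infty$ for every $p\in P$, while $C_p$ is bounded for every $p\in Q$. By linearity, $\operatorname{conv}P$ and $\operatorname{span}Q$ are disjoint. Strictly separating this compact convex set from this subspace gives $P\triangleright Q$. In each application below, divergence follows from (4).

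In Case I, the path $(-\sigma u,0)$ gives $\Pi_\sigma\triangleright(\Pi_{-\sigma}\cup\Pi_0)$. Both horizontal directions are free on $\Pi_0$, so $C_p$ does not depend on $h$ for $p\in V_0$. By (8), $C_p(0,u)$ is then bounded for $p\in V_0\cap V_\sigma$. The path $(0,u)$ gives the remaining relation in (C).

In Case II, the paths $(0,-u)$ and $(0,u)$ give the first two relations in (R). The path in (9) gives $\Pi_{-\sigma}\triangleright\Pi_\sigma$. ∎

## D Proof of Theorem 3

The functions $L(\cdot,\cdot,y)$ are continuous and affine on each cell of a common finite polyhedral partition of the plane. At each $(h,r)$, choose a closed two-dimensional cell containing it, independently of $y$, and use the gradient on that cell. For $\pi\in\Pi$, the mean of this gradient is a subgradient of the convex function $C_\pi$.

Let $\theta=(w,u)$ and $B=3/\gamma^2$. Start at $\theta_1=0$, and let $v_i$ be the resulting gradient in $\theta$ at the $i$th sample, so that $\|v_i\|\le\Lambda$. Obtain $\theta_{i+1}$ by projecting $\theta_i-Bv_i/(\Lambda\sqrt n)$ onto the ball of radius $B$. Return the average $\bar\theta$ of $\theta_1,\dots,\theta_n$.

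The function $\tilde R(\theta)=\mathbb E\,C_{\tilde\pi(x)}(h(x),r(x))$ is convex. By (2), it vanishes at $(h^*/\gamma,r^*/\gamma^2)$ for $L_{\rm R}$. By (3), it vanishes at $(2h^*/\gamma^2,r^*/\gamma)$ for $L_{\rm C}$. Since $\gamma\le1$, the corresponding parameter $\theta^\circ$ lies in the ball.

The usual telescoping of $\|\theta_i-\theta^\circ\|^2$ (Zinkevich, 2003) gives
$$
\frac1n\sum_{i=1}^n\langle v_i,\theta_i-\theta^\circ\rangle\le\frac{\Lambda B}{\sqrt n}.
$$
Given $\theta_i$, the mean of $v_i$ is within $\Lambda\zeta$ of a subgradient of $\tilde R$ at $\theta_i$. Since $\|\theta_i-\theta^\circ\|\le2B$, convexity yields
$$
\mathbb E\,\tilde R(\bar\theta)\le\frac{\Lambda B}{\sqrt n}+2B\Lambda\zeta .
$$
By Lemma 1, $\tilde R(\bar\theta)$ bounds the probability of disagreement with $D(h^*,r^*)$. ∎

## E Proof of Corollary 1

Suppose that (C) holds. The functionals $\lambda_+$ and $\lambda_-$ are linearly independent and vanish on $V_0$, so $\Pi_0$ is a single point $\nu$. The plane $\ker\lambda_{-\sigma}$ contains $V_\sigma$ and $\nu$, and the second relation in (C) gives $\nu\notin V_\sigma$. Hence $\Pi_\sigma$ is a single point. Applying $\lambda_\pm$ shows that the three points are linearly independent, and their dual basis yields (R).

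Under (R), the space $V_++V_-$ lies in the plane $\ker\kappa$, and neither $V_+$ nor $V_-$ contains the other. Both are therefore one-dimensional, which is condition 1. Given condition 1, the relations $\Pi_\sigma\triangleright\Pi_{-\sigma}$ hold automatically. The other two relations in (R) are exactly conditions 3 and 2. Theorem 2 now gives the first assertion.

Next, let $L$ be $\Pi$-convex, model-calibrated, and bounded below. Then (∗) holds. If $C_p$ is bounded along a path for a posterior $p$, so is $L(\cdot,\cdot,y)$ for every label in the support of $p$. Thus, whenever a path separates $P\subseteq\Pi$ from $Q\subseteq\Pi$ as in Step 6, each posterior in $P$ uses a label that no posterior in $Q$ uses.

In Case I, each of $\Pi_+$ and $\Pi_-$ has a label used by neither of the other two sets. So $\Pi_0$ is concentrated on the third label. The paths in (8) show that neither $\Pi_+$ nor $\Pi_-$ uses this third label.

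In Case II, $\Pi_+\cup\Pi_-$ uses at most two labels, and each of the two sets has a label that the other lacks. They are therefore distinct point masses. The path $(0,-u)$ shows that $\Pi_0$ uses neither of their labels.

In both cases, $\Pi=\{\delta_1,\delta_0,\delta_{-1}\}$. Conversely, for this family, $L_q$ with $q=1$ is nonnegative, convex, and model-calibrated. ∎
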